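\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\TF}{\mathcal{F}}
\newcommand{\op}{\mathcal{H}}
\newcommand{\SF}{\mathcal{S}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vs}{\mathcal{V}_{\mathrm{sum}}}
\newcommand{\KK}{\mathcal{K}_{\infty}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\begin{document}

\title[Symbolic Models for Networks of Switched Systems]
{Symbolic Models for Networks of Switched Systems:\\ Short Proofs and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we simplify the dissipativity approach of Swikir and Zamani to symbolic models for networks of discrete-time switched systems. We first prove their compositionality theorem, with its hypotheses and conclusion unchanged, without the auxiliary optimization problem used in its proof. Then we consider their construction theorem for subsystems with incrementally passive modes. That theorem is false as stated, so we prove a corrected version. We keep the symbolic model and the assumptions on the modes, relax the dwell-time bound by one step, and change the storage function and the condition on the supply rates. A saturated clock weight allows one estimate to cover all transitions. Finally, two examples show that neither the original function nor the original supply matrix can be retained in general.
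\end{abstract}

\maketitle

\section{Introduction}
A symbolic model is a finite system that imitates a given control system up to a known error, so that controllers can be computed on it by finite algorithms \cite{Tab09}. For incrementally stable switched systems, such models were obtained in \cite{GPT10} by gridding the state set. The grid grows exponentially with the dimension, which makes it attractive to approximate the components of a network separately. Dissipativity theory \cite{Wil72,MH78,AMP16} was used for this purpose in \cite{ZA17,SGZ18}, and Swikir and Zamani \cite{SZ19a} extended the method to switched subsystems. Small-gain counterparts can be found in \cite{SZ19b,SZ21,LSZ19}.

The paper \cite{SZ19a}, which we cite throughout in its arXiv version, has two theorems. Its main compositionality result \cite[Theorem~8]{SZ19a} says that a weighted sum of augmented-storage functions is an alternating simulation function, provided that a matrix inequality holds and the abstractions can be interconnected. Its construction result \cite[Theorem~15]{SZ19a} proposes an augmented-storage function for a subsystem with incrementally passive modes under a dwell-time constraint.

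In this paper, we first prove the compositionality result at full strength (Theorem~\ref{thm:comp}). The proofs in \cite{SGZ18,SZ19a} bound the output error by the value function of a constrained maximization problem. They then invert this function, which requires it to be of class $\KK$, a fact left to the reader. We remove this step by looking at a single subsystem with the largest output error. The resulting bound is explicit and is never worse.

The construction result has the longer proof, with a separate chain of estimates for each of three kinds of transition. We do not prove it as stated, because it is false (Section~\ref{sec:case}). Theorem~\ref{thm:con} replaces it. It concerns the same symbolic model under the same assumptions on the modes, and it needs one step less of dwell time. It uses the storage function of the active mode in place of the sum over all modes, and its supply matrix must dominate the scaled supply matrix of each mode in place of their sum. Its dissipation inequality follows from a single three-line estimate. Corollary~\ref{cor} recovers the original function and constants whenever the inequality tacitly used in the original proof holds.

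Several ingredients are borrowed. Adding dissipation inequalities over a network is classical \cite{Wil72,MH78,AMP16}, and we do it as in \cite{ZA17,SGZ18,SZ19a}. Evaluating the infinity norm block by block is customary in the small-gain approach \cite{SZ19b}. Weighting a Lyapunov function by an exponential of a timer is a standard device, see e.g.\ \cite{HLT08}. It is applied to the active mode in \cite[Theorem~15]{SZ21} for incrementally input-to-state stable modes, and is suggested in \cite[Remark~16]{SZ19a} for equal supply rates. The quantization error is treated as in \cite{SGZ18,SZ19a}. Our contributions are the shorter arguments, the corrected theorem with its saturated weight, and the counterexamples. No result of these papers is used in our proofs.

\section{Notation and Preliminaries}
\subsection{Notation}
We write $[a;b]$ for the integers from $a$ to $b$, $[\nu_1;\ldots;\nu_N]$ for stacked vectors, $\norm{\cdot}$ for the infinity norm, and $\succeq$ for the semidefinite order. The class $\KK$ consists of the increasing homeomorphisms of $\R_{\ge0}$. It is closed under inversion, composition, positive scaling, finite sums, and finite minima.

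Let $\XX\subseteq\R^n$ be a finite union of boxes $\prod_i[c_i,d_i]$ with $c_i<d_i$, and let $\mathrm{span}(\XX)$ be the length of the shortest side of these boxes. For $0<\eta\le\mathrm{span}(\XX)$, put $[\XX]_\eta=\XX\cap\eta\Z^n$. Every point of $\XX$ is within distance $\eta$ of $[\XX]_\eta$, since it lies in a closed cube of side $\eta$ contained in $\XX$, and such a cube meets $\eta\Z^n$.

\subsection{Discrete-Time Switched and Transition Systems}
We work in the setting of \cite{SZ19a}, which we recall in compact form.

\begin{definition}
A switched system $\Sigma=(\XX,P,\WW,F,\YY_1,\YY_2,h_1,h_2)$ consists of a state set $\XX$, a mode set $P=[1;m]$, an internal input set $\WW$, a family $F$ of set-valued maps $f_p:\XX\times\WW\rightrightarrows\XX$, $p\in P$, an external output map $h_1:\XX\to\YY_1$, and an internal output map $h_2:\XX\to\YY_2$. The sets $\XX,\WW,\YY_1,\YY_2$ lie in finite-dimensional real coordinate spaces.
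\end{definition}

An integer dwell time $k_d\ge1$ is enforced by adding a clock to the state.

\begin{definition}
The transition system $T(\Sigma)$ has states $z=(x,p,l)\in X=\XX\times P\times[0;k_d-1]$, external inputs $u\in P$, internal inputs $w\in\WW$, and outputs $\op_j(z)=h_j(x)$, $j=1,2$. A state $(x',p',l')$ belongs to the successor set $\TF(z,u,w)$ exactly when $u=p$, $x'\in f_p(x,w)$, and either
\begin{itemize}
\item $p'=p$ and $l'=\min\{l+1,k_d-1\}$ (no switch), or
\item $p'\ne p$, $l=k_d-1$, and $l'=0$ (a switch).
\end{itemize}
\end{definition}

Hats mark the objects of a second switched system $\hat\Sigma$ with the same modes and dwell time. We call $z\in X$ and $\hat z\in\hat X$ \emph{matched} if their modes and clocks agree.

\section{Augmented-Storage and Alternating Simulation Functions}
The next two notions are \cite[Definitions~4 and~5]{SZ19a}. They constrain a function only on matched pairs, so we specify functions only there.

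\begin{definition}\label{def:sf}
Let $\hat\WW\subseteq\WW$ and $\hat\YY_1\subseteq\YY_1$. Let $\alpha\in\KK$, $0<\sigma<1$, $\varepsilon\ge0$, and let $R$ be a symmetric matrix. We call $\SF:X\times\hat X\to\R_{\ge0}$ an augmented-storage function from $T(\hat\Sigma)$ to $T(\Sigma)$, with data $(\alpha,\sigma,\varepsilon,R)$, if the following holds for all matched $z,\hat z$. First,
\begin{equation}\label{sf1}
\alpha(\norm{\op_1(z)-\hat\op_1(\hat z)})\le\SF(z,\hat z).
\end{equation}
Second, for all $u\in P$, $w\in\WW$, and $\hat w\in\hat\WW$, every $z'\in\TF(z,u,w)$ is matched with some $\hat z'\in\hat\TF(\hat z,u,\hat w)$ satisfying
\begin{equation}\label{sf2}
\SF(z',\hat z')\le\sigma\SF(z,\hat z)+\varepsilon+\xi^TR\xi,
\qquad \xi=[w-\hat w;\op_2(z)-\hat\op_2(\hat z)].
\end{equation}
The blocks of $R$ corresponding to the two parts of $\xi$ are denoted by $R^{jk}$, $j,k\in[1;2]$.
\end{definition}

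A network has no internal inputs and only one output map $\op$.

\begin{definition}
For two transition systems without internal inputs and outputs, $\tilde\SF:X\times\hat X\to\R_{\ge0}$ is an alternating simulation function if there are $\tilde\alpha\in\KK$, $0<\tilde\sigma<1$, and $\tilde\varepsilon\ge0$ with the following property. For all matched $z,\hat z$,
\begin{equation}\label{as1}
\tilde\alpha(\norm{\op(z)-\hat\op(\hat z)})\le\tilde\SF(z,\hat z),
\end{equation}
and, for each input $u$, every $z'\in\TF(z,u)$ is matched with some $\hat z'\in\hat\TF(\hat z,u)$ satisfying
\begin{equation}\label{as2}
\tilde\SF(z',\hat z')\le\tilde\sigma\tilde\SF(z,\hat z)+\tilde\varepsilon.
\end{equation}
\end{definition}

If $\varphi\ge\tilde\varepsilon/(1-\tilde\sigma)$, then \eqref{as2} preserves the bound $\tilde\SF\le\varphi$, and \eqref{as1} keeps the outputs within $\tilde\alpha^{-1}(\varphi)$ of each other. The data therefore determine the precision of the approximation, and we give them explicitly.

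\section{Compositionality Result}
\subsection{Interconnected Systems}
Subsystems are coupled by feeding their internal outputs to their internal inputs through a matrix.

\begin{definition}
Consider switched systems $\Sigma_1,\ldots,\Sigma_N$ and a matrix $M$ with $M\prod_i\YY_{2i}\subseteq\prod_i\WW_i$. The network $\mathcal I(T(\Sigma_1),\ldots,T(\Sigma_N))$ has states $z=(z_1,\ldots,z_N)$, inputs $u=(u_1,\ldots,u_N)$, output $\op(z)=[\op_{11}(z_1);\ldots;\op_{1N}(z_N)]$, and successor sets
\[
\TF(z,u)=\prod_{i=1}^N\TF_i(z_i,u_i,w_i),\qquad
[w_1;\ldots;w_N]=M[\op_{21}(z_1);\ldots;\op_{2N}(z_N)].
\]
States of two networks are matched if they are matched in every component.
\end{definition}

\subsection{Compositional Abstractions of Interconnected Switched Systems}
The following is \cite[Theorem~8]{SZ19a}, with explicit data. The systems may be nondeterministic, and the abstractions need not be finite.

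\begin{theorem}\label{thm:comp}
Consider a network $\mathcal I(T(\Sigma_1),\ldots,T(\Sigma_N))$ with coupling matrix $M$. For each $i$, let $\SF_i$ be an augmented-storage function from $T(\hat\Sigma_i)$ to $T(\Sigma_i)$ with data $(\alpha_i,\sigma_i,\varepsilon_i,R_i)$, and let $\mu_i>0$. Let $R_\delta$ be the $2\times2$ block matrix whose $(j,k)$ block is $\mathsf{diag}(\mu_1R_1^{jk},\ldots,\mu_NR_N^{jk})$. Suppose that
\begin{gather}
\begin{bmatrix}M\\ I\end{bmatrix}^TR_\delta\begin{bmatrix}M\\ I\end{bmatrix}\preceq0,\label{lmi}\\
M\prod_{i=1}^N\hat\YY_{2i}\subseteq\prod_{i=1}^N\hat\WW_i.\label{incl}
\end{gather}
Then $\tilde\SF(z,\hat z)=\sum_i\mu_i\SF_i(z_i,\hat z_i)$ is an alternating simulation function from the network of the $T(\hat\Sigma_i)$, coupled by $M$, to the network of the $T(\Sigma_i)$, with
\[
\tilde\alpha=\min_i\mu_i\alpha_i,\qquad
\tilde\sigma=\max_i\sigma_i,\qquad
\tilde\varepsilon=\sum_i\mu_i\varepsilon_i.
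\]
\end{theorem}

\begin{proof}
Let $z,\hat z$ be matched. The infinity norm $r=\norm{\op(z)-\hat\op(\hat z)}$ is attained in the block of some subsystem $i$. Hence $\tilde\alpha(r)\le\mu_i\alpha_i(r)\le\mu_i\SF_i(z_i,\hat z_i)\le\tilde\SF(z,\hat z)$, which is \eqref{as1}.

Let $e$ stack the vectors $\op_{2i}(z_i)-\hat\op_{2i}(\hat z_i)$. The abstract network is well defined by \eqref{incl}, and the internal inputs of the two networks differ by $Me$. Given $z'\in\TF(z,u)$, choose each $\hat z_i'$ as in Definition~\ref{def:sf}. Then $\hat z'\in\hat\TF(\hat z,u)$ is matched with $z'$, and adding the inequalities \eqref{sf2} with weights $\mu_i$ gives
\[
\tilde\SF(z',\hat z')\le\tilde\sigma\tilde\SF(z,\hat z)+\tilde\varepsilon+[Me;e]^TR_\delta[Me;e].
\]
The last term is nonpositive by \eqref{lmi}, so \eqref{as2} holds.
\end{proof}

\begin{remark}
In \cite{SZ19a}, the role of $\tilde\alpha^{-1}$ is played by
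\[
\overline\alpha(s)=\max\Big\{\sum_i\alpha_i^{-1}(s_i)\ \Big|\ s_i\ge0,\ \sum_i\mu_is_i=s\Big\}.
\]
Taking only one $s_i$ nonzero shows that $\overline\alpha(s)\ge\max_i\alpha_i^{-1}(s/\mu_i)=\tilde\alpha^{-1}(s)$, so the shorter proof loses no precision. If $\mu_i=1$ and $\alpha_i(s)=s^2$ for all $i$, then $\overline\alpha(s)=\sqrt{Ns}$, whereas $\tilde\alpha^{-1}(s)=\sqrt s$.
\end{remark}

\section{Construction of Symbolic Models}
Throughout this section, $\XX$ is a finite union of boxes, the maps $f_p:\XX\times\WW\to\XX$ are single-valued, and $\norm{h_1(x)-h_1(\hat x)}\le\ell(\norm{x-\hat x})$ on $\XX\times\XX$ for some $\ell\in\KK$. These conditions, as well as the definitions and assumptions below, come from \cite[Section~5]{SZ19a}.

\begin{definition}
Mode $p$ is incrementally passive ($\delta$-P) if there are $S_p:\XX\times\XX\to\R_{\ge0}$, $\underline\alpha_p\in\KK$, $0<\kappa_p<1$, and a symmetric matrix $Q_p$ such that
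\begin{align}
\underline\alpha_p(\norm{x-\hat x})&\le S_p(x,\hat x),\label{dp1}\\
S_p(f_p(x,w),f_p(\hat x,\hat w))&\le\kappa_pS_p(x,\hat x)+\xi^TQ_p\xi\label{dp2}
\end{align}
for all $x,\hat x\in\XX$ and $w,\hat w\in\WW$, where $\xi=[w-\hat w;h_2(x)-h_2(\hat x)]$. When all modes are $\delta$-P, we put $\kappa=\max_p\kappa_p$.
\end{definition}

\begin{definition}\label{def:sym}
Fix $0<\eta\le\mathrm{span}(\XX)$ and a nonempty set $\hat\WW\subseteq\WW$. The system $\hat\Sigma$ has state set $[\XX]_\eta$, internal input set $\hat\WW$, and transition maps
\[
\hat f_p(\hat x,\hat w)=\{\hat x'\in[\XX]_\eta\mid\norm{\hat x'-f_p(\hat x,\hat w)}\le\eta\}.
\]
Its output maps are the restrictions of $h_1,h_2$, with any output sets satisfying $h_j([\XX]_\eta)\subseteq\hat\YY_j\subseteq\YY_j$.
\end{definition}

The sets $\hat f_p(\hat x,\hat w)$ are nonempty by Section~2.1. The symbolic model of \cite{SZ19a} is $T(\hat\Sigma)$ with $\hat\WW$ a grid in $\WW$ and $\hat\YY_j=\YY_j$. In a network, \eqref{incl} holds with finite sets if one takes $\hat\YY_{2i}=h_{2i}([\XX_i]_{\eta_i})$ and lets $\hat\WW_i$ be the projection of $M\prod_j\hat\YY_{2j}$ onto the $i$-th block.

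\begin{assumption}\label{ass1}
For some $\mu\ge1$, one has $S_{p'}\le\mu S_p$ for all $p,p'\in P$.
\end{assumption}

\begin{assumption}\label{ass2}
For each $p\in P$ there is $\gamma_p\in\KK$ with $S_p(x,y)\le S_p(x,y')+\gamma_p(\norm{y-y'})$ for all $x,y,y'\in\XX$.
\end{assumption}

A switch multiplies the storage by at most $\mu$. We therefore use a weight that climbs from $1$ to $\mu$ during the dwell time and stops there.

\begin{theorem}\label{thm:con}
Let all modes of $\Sigma$ be $\delta$-P, let Assumptions~\ref{ass1} and~\ref{ass2} hold, and let $\hat\Sigma$ be as in Definition~\ref{def:sym}. Suppose that $1\le\lambda<1/\kappa$ and $\mu\le\lambda^{k_d}$. Put $a_l=\min\{\lambda^l,\mu\}$, and let $R$ be any symmetric matrix with
\begin{equation}\label{Rcond}
R\succeq a_qQ_p\qquad\text{for all }p\in P,\ q\in[1;k_d].
\end{equation}
Then
\[
\V((x,p,l),(\hat x,p,l))=a_lS_p(x,\hat x)
\]
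is an augmented-storage function from $T(\hat\Sigma)$ to $T(\Sigma)$, with $\alpha=\min_p\underline\alpha_p\circ\ell^{-1}$, $\sigma=\lambda\kappa$, $\varepsilon=\mu\max_p\gamma_p(\eta)$, and supply matrix $R$.
\end{theorem}

\begin{proof}
Since $a_l\ge1$ and $\norm{x-\hat x}\ge\ell^{-1}(\norm{h_1(x)-h_1(\hat x)})$, inequality \eqref{dp1} gives \eqref{sf1}.

Every transition from $z=(x,p,l)$ to $z'=(x',p',l')$ satisfies
\begin{equation}\label{key}
a_{l'}S_{p'}\le a_{l+1}S_p.
\end{equation}
Without a switch, this holds because $l'\le l+1$. At a switch, it is Assumption~\ref{ass1}, because $a_0=1$ and $a_{k_d}=\mu$. Now take any $\hat x'\in\hat f_p(\hat x,\hat w)$. Then $\hat z'=(\hat x',p',l')$ is a successor of $\hat z=(\hat x,p,l)$ matched with $z'$, and
\begin{align*}
\V(z',\hat z')&\le a_{l+1}S_p(f_p(x,w),\hat x')\\
&\le a_{l+1}\big(\kappa S_p(x,\hat x)+\gamma_p(\eta)+\xi^TQ_p\xi\big)\\
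&\le\lambda\kappa\V(z,\hat z)+\mu\gamma_p(\eta)+\xi^TR\xi.
\end{align*}
The first line is \eqref{key}. The second uses Assumption~\ref{ass2} with $y'=f_p(\hat x,\hat w)$, and then \eqref{dp2}. The third uses $a_{l+1}\le\lambda a_l$, $a_{l+1}\le\mu$, and \eqref{Rcond}. This proves \eqref{sf2}.
\end{proof}

\begin{remark}
An admissible $\lambda$ exists exactly when $\mu\kappa^{k_d}<1$. Condition \eqref{Rcond} always has solutions, for instance large multiples of the identity. Whether some solution also satisfies \eqref{lmi} depends on the network. Since \eqref{Rcond} is affine in $a_q$, it suffices to test $q=1$ and $q=k_d$. A common storage function $S$ corresponds to $\lambda=\mu=1$, and then $\V=S$.
\end{remark}

We now compare Theorem~\ref{thm:con} with \cite[Theorem~15]{SZ19a}. Besides $\delta$-P modes and Assumptions~\ref{ass1} and~\ref{ass2}, the latter fixes $\theta>1$ (called $\epsilon$ there) and, with $\lambda=\kappa^{-1/\theta}$, assumes
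\begin{gather}
k_d\ge\theta\frac{\ln\mu}{\ln(1/\kappa)}+1,\quad\text{that is,}\quad\mu\le\lambda^{k_d-1},\label{olddwell}\\
\tilde Q\succeq\lambda^q\sum_{r\in P}Q_r\qquad\text{for all }q\in[1;k_d-1]\label{oldQ}
\end{gather}
for a symmetric matrix $\tilde Q$. It asserts that
\[
\Vs((x,p,l),(\hat x,p,l))=\lambda^l\,\overline S(x,\hat x),\qquad\overline S=\sum_{r\in P}S_r,
\]
is an augmented-storage function. Its proof gives the same $\alpha$ as above, together with
\begin{equation}\label{olddata}
\sigma=\lambda\kappa,\qquad\varepsilon=\lambda^{k_d}\sum_{r\in P}\gamma_r(\eta),\qquad R=\tilde Q.
\end{equation}
That proof uses one letter for both the active mode and the summation index. In effect, it relies on
\begin{equation}\label{cross}
\overline S(f_p(x,w),f_p(\hat x,\hat w))\le\kappa\overline S(x,\hat x)+\xi^T\Big(\sum_{r\in P}Q_r\Big)\xi
\end{equation}
for all $p,x,\hat x,w,\hat w$. This does not follow from \eqref{dp2}, which concerns $S_r$ along $f_r$ only. The next corollary gives two ways of obtaining the data \eqref{olddata}.

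\begin{corollary}\label{cor}
Let all modes be $\delta$-P, and let Assumptions~\ref{ass1} and~\ref{ass2} and condition \eqref{olddwell} hold, with $\theta>1$ and $\lambda=\kappa^{-1/\theta}$. Put $J=[1;k_d-1]$ if $k_d\ge2$, and $J=\{0\}$ if $k_d=1$.
\begin{enumerate}
\item[(i)] If $\tilde Q\succeq\lambda^qQ_p$ for all $p\in P$ and $q\in J$, then $\lambda^lS_p(x,\hat x)$ is an augmented-storage function with the data \eqref{olddata}.
\item[(ii)] If \eqref{cross} holds and $\tilde Q\succeq\lambda^q\sum_rQ_r$ for all $q\in J$, then $\Vs$ is an augmented-storage function with the data \eqref{olddata}.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{olddwell}, Assumption~\ref{ass1} remains true with $\lambda^{k_d-1}$ in place of $\mu$. With this choice, $a_l=\lambda^l$ for $l\le k_d-1$ and $\{a_1,\ldots,a_{k_d}\}=\{\lambda^q\mid q\in J\}$. Since $\varepsilon$ may be increased, Theorem~\ref{thm:con} gives (i). For (ii), apply the theorem in the same way, assigning to every mode the storage function $\overline S$, the rate $\kappa$, the matrix $\sum_rQ_r$, and the function $\sum_r\gamma_r$.
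\end{proof}

If $k_d\ge2$ and all $Q_p\succeq0$, then \eqref{oldQ} already implies the condition in (i).

\begin{remark}\label{rem:triv}
If the diagonal values $S_p(x,x)$ are bounded, then $\Vs$ is bounded by Assumption~\ref{ass2}, so \eqref{sf2} holds trivially with $R=0$ and $\varepsilon=\sup\Vs$. Under this extra hypothesis, the assertion of \cite[Theorem~15]{SZ19a} is thus true if the data are left unspecified, but this $\varepsilon$ carries no information on precision.
\end{remark}

\section{Case Study}\label{sec:case}
Both examples satisfy all hypotheses of \cite[Theorem~15]{SZ19a}. In both, $P=\{1,2\}$, $\WW=[0,1]$, $h_1(x)=x$, and $\theta=2$.

\subsection{Summing the Storage Functions}
Let $\XX=[0,1]^2$, $h_2=0$, and
\[
f_1(x,w)=(x_2,0),\qquad f_2(x,w)=(0,x_1).
\]
Take any $g:[0,1]\to\R_{\ge0}$ with $g(0)=0$, and define
\[
S_1=d_1+4d_2,\qquad S_2=4d_1+d_2,\qquad\text{where }d_j=(x_j-\hat x_j)^2+g(x_j).
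\]
The left-hand side of \eqref{dp2} equals $d_2\le S_1/4$ for $p=1$, and $d_1\le S_2/4$ for $p=2$. Both modes are therefore $\delta$-P, with $\underline\alpha_p(s)=s^2$, $\kappa_p=1/4$, and $Q_p=0$. Assumptions~\ref{ass1} and~\ref{ass2} hold with $\mu=4$ and $\gamma_p(s)=10s$. Moreover, $\lambda=2$, and \eqref{olddwell} and \eqref{oldQ} hold with $k_d=3$ and $\tilde Q=0$.

Here $\Vs=5\cdot2^l(d_1+d_2)$. Start from $x=(0,t)$ and $\hat x=(0,0)$, with $0<t\le1$, $p=1$, $l=0$, and $w=\hat w$. Then $\xi=0$, $x'=(t,0)$, $l'=1$, and every abstract successor has $\hat x'\in[0,\eta]^2$. Whatever $R$ and $\sigma<1$ are, \eqref{sf2} for $\Vs$ forces
\[
\varepsilon\ge5g(t)+10(t-\hat x_1')^2-5t^2\qquad\text{for some }\hat x_1'\in[0,\eta].
\]

First take $g(t)=1/t$ for $t>0$, which is allowed because the hypotheses place no upper bound on $S_p$. Letting $t\to0$ excludes every finite $\varepsilon$. Hence $\Vs$ is not an augmented-storage function for any data, and \cite[Theorem~15]{SZ19a} is false as stated.

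Next take $g=0$, so that the modes are linear and the storage functions are quadratic. Setting $t=1$ gives $\varepsilon\ge10(1-\eta)^2-5$, and this lower bound tends to $5$ as $\eta\to0$. The value in \eqref{olddata} is $160\eta$. So even when Remark~\ref{rem:triv} applies, the claimed data can fail, and refining the grid need not make $\varepsilon$ small.

For either choice of $g$ and every $k_d\ge2$, Theorem~\ref{thm:con} shows that $\min\{2^l,4\}S_p$ is an augmented-storage function with $\sigma=1/2$, $\varepsilon=40\eta$, and $R=0$.

\subsection{Summing the Supply Rates}
This example shows that changing the function alone does not rescue the data \eqref{olddata}. Let $\XX=[-1,1]$, $h_2(x)=x$, and
\[
f_1(x,w)=\max\{-1,\min\{1,\tfrac43x\}\},\qquad f_2(x,w)=0.
\]
Since $f_1$ is $\frac43$-Lipschitz, both modes are $\delta$-P with
\[
S_1=S_2=(x-\hat x)^2,\qquad\underline\alpha_p(s)=s^2,\qquad\kappa_p=\tfrac89,\qquad Q_1=-Q_2=\mathsf{diag}(0,\tfrac89).
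\]
Assumptions~\ref{ass1} and~\ref{ass2} hold with $\mu=1$ and $\gamma_p(s)=4s$, and \eqref{olddwell} and \eqref{oldQ} hold with $k_d=2$ and $\tilde Q=0$.

Let $\eta\le1/4$, and suppose that $\SF$ is any augmented-storage function with $R=\tilde Q=0$. Keep mode $1$ active, starting from $x=1$ and a grid point $\hat x\in[-1,-\frac34]$. The concrete state remains at $1$. The abstract state remains in $[-1,-\frac34]$, because $f_1=-1$ on that interval. Iterating \eqref{sf2} $k$ times and applying \eqref{sf1} gives
\[
\alpha(\tfrac74)\le\sigma^k\SF(z_0,\hat z_0)+\frac{\varepsilon}{1-\sigma},
\]
where $z_0,\hat z_0$ are the initial states. Hence $\varepsilon\ge(1-\sigma)\alpha(\frac74)$. The claimed data are $\alpha(s)=s^2$, $\sigma=\sqrt{8/9}$, and $\varepsilon=9\eta$, and they violate this bound for small $\eta$. For such $\eta$, no function has these data.

\section{Conclusion}
We proved the compositionality theorem of \cite{SZ19a} under its original hypotheses, with an explicit minimum in place of an optimization problem. We showed that the accompanying construction theorem fails as stated. For $\delta$-P modes satisfying Assumptions~\ref{ass1} and~\ref{ass2} and $\mu\kappa^{k_d}<1$, we proved a corrected version, which uses the storage function of the active mode and bounds the supply rates mode by mode. All the switching logic in its proof is contained in inequality \eqref{key}.

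\end{document}
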